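# The Price of a Projection-Free Inner Level in Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-free bi-level algorithms handle the outer constraint with a linear minimization oracle (LMO) and leave the inner problem unconstrained. This work determines the cost of handling an inner constraint in the same way. Suppose both variables have dimension $d$, at least a fixed polynomial in $1/\epsilon$. We prove that $\tilde\Theta(d\epsilon^{-2})$ inner LMO calls are necessary and sufficient for convex objectives, and $\tilde\Theta(d\epsilon^{-4})$ for non-convex objectives. The same problems need only $\tilde O(\epsilon^{-2})$ and $\tilde O(\epsilon^{-4})$ projections. Each projection therefore costs about $d$ linear minimizations, even at constant accuracy, and warm starts cannot amortize this cost. Up to logarithms, an optimal projection-free method is one that reconstructs nearly exact projections. The lower bounds hold for all randomized algorithms, with a known linear outer function and a known inner quadratic of condition number one. They follow from a lifting theorem that turns any robust zero-chain of length $k$ into a bi-level problem requiring $\Omega(kd/\log d)$ calls. They extend to separation oracles and to nonsmooth inner regularizers.

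## I. Introduction

This paper studies bi-level problems with a constraint at each level:

$$
\min_{x\in\mathcal X\subset\mathbb R^m} Q(x):=F(x,y^\star(x))\quad(\text{outer}),\qquad
y^\star(x)=\arg\min_{y\in\mathcal Y\subset\mathbb R^n}G(x,y)\quad(\text{inner}). \tag{1}
$$

The sets are convex and compact, $F$ and $G$ are smooth, and $G$ is strongly convex in $y$. Because of the inner constraint, $Q$ is Lipschitz but generally nonsmooth.

In single-level optimization, Frank-Wolfe (FW) methods replace projections by linear minimizations, and the number of calls does not depend on the dimension [2]. Akhtar, Bedi, Thomdapu and Rajawat [1] asked whether bi-level problems also admit efficient projection-free algorithms. Their SBFW algorithm gives a positive answer when the inner problem is unconstrained. However, the inner variable is usually the model being trained, so expensive constraints arise there as well. This leaves the following question:

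*How many linear minimizations does it take to remove the projections from the inner level?*

We show that no dimension-free number suffices, and we find the optimal count in high dimension.

| Reference | Inner constraint | Quantity counted | Convex | Non-convex |
|---|---|---|---|---|
| SBFW [1] | none | outer LMO calls | $O(\epsilon^{-3})$ | $O(\epsilon^{-4})$ |
| [7] | linear inequalities | inner solves | – | $\tilde O(d\epsilon^{-4})$ |
| Theorem 1 | convex | inner projections | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ |
| **Theorems 1 and 3** | convex | **inner LMO calls** | $\tilde\Theta(d\epsilon^{-2})$ | $\tilde\Theta(d\epsilon^{-4})$ |
| **Corollary 1** | convex | **inner separation calls** | $\tilde\Theta(d\epsilon^{-2})$ | $\tilde\Theta(d\epsilon^{-4})$ |

*Table I. Complexities for $m=n=d$. The first row concerns smooth $Q$. The others use Goldstein stationarity of radius $\epsilon$ in the non-convex case.*

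### A. Motivating Example

**Learning a prior for matrix completion.** Let the inner problem fit observed entries while staying close to a prior matrix $X$:

$$
Y^\star(X)=\arg\min_{\|Y\|_*\le\alpha}\ \sum_{(i,j)\in\Omega}(Y_{ij}-M_{ij})^2+\mu\|Y-X\|_F^2 .
$$

The outer problem chooses $X$ to minimize a validation loss. This is a variant of the denoising example of [1], with the nuclear norm constraint placed on the inner variable. The two variables have the same dimension.

One would like to track $Y^\star$ with a few FW steps per outer iteration. Our results show that no such method can have a dimension-free guarantee based only on LMO access and the usual regularity constants. A guarantee of that kind would have to use further structure of the set.

### B. Related Work

**Projection-free bi-level optimization** began with [1]. Later methods include [3], [4] and, for compositional problems, [5]. In these works the LMO serves the outer constraint. The layer of [6] differentiates through an unrolled inner FW solver.

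**Constrained inner problems** were studied by Kornowski et al. [7]. For linear inequalities, their rate is proportional to $m$ unless exact dual solutions are supplied. Our upper bound combines known tools: the penalty function of [8], ball smoothing [9], and the online-to-non-convex conversion [10] in a constrained form close to that of Buzaglo and Kornowski [11].

**Lower bounds** for LMO methods are known for single-level convex problems [2], [12], [13], [14] and for online learning [15]. Those problems all have dimension-free algorithms. We use robust zero-chains and random rotations from [16], [17], and the hidden-sign argument of [18]. The exponents $\epsilon^{-2}$ and $\epsilon^{-4}$ are known for first-order oracles [19], [20]; see also [21]. The main new result here is the additional factor $d$ and the proof that it multiplies these rates.

### C. Contributions

- We prove a lifting theorem: each link of a robust zero-chain can be made to cost $\Omega(d/\log d)$ inner LMO calls, while $Q$ equals the rotated chain exactly (Theorem 2).
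- We deduce lower bounds for convex and non-convex objectives, and show that even a linear $Q$ requires $\Omega(d/\log d)$ calls (Theorem 3). The bounds transfer to two other oracles (Corollary 1).
- We give a stochastic algorithm that uses only LMOs at both levels. It matches the lower bounds up to logarithms when $n=O(m)$ (Theorem 1).

**Notation.** The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball of $\mathbb R^m$, and $[s]_a^b=\min\{\max\{s,a\},b\}$. For $t\in\mathbb R^k$, the subvectors $t_{>j}$ and $t_{\ge j}$ have their usual meaning. The vector $P_jt$ is $t$ with all coordinates after the $j$th set to zero. Tildes hide logarithms of $m$, $n$ and $1/\epsilon$.

## II. Problem Formulation

An LMO for $\mathcal Y$ is a fixed map that sends each $\theta$ to a maximizer of $\langle\theta,y\rangle$ over $\mathcal Y$. We use maximization for convenience; negating $\theta$ gives the usual convention.

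An algorithm accesses $\mathcal X$ and $\mathcal Y$ through LMOs, and accesses $F$ and $G$ through stochastic gradients. It may be randomized, query arbitrary directions, and use unlimited computation and memory. We count its calls to the LMO of $\mathcal Y$. In the lower bounds, $F$, $G$ and $\mathcal X$ are given to the algorithm in full.

## III. Algorithm Development

### A. Hypergradient Estimation

For small $\lambda\ge0$, let $y_\lambda(x)$ minimize $G(x,\cdot)+\lambda F(x,\cdot)$ over $\mathcal Y$, and let $U_\lambda(x)$ be the minimum value. For $\lambda>0$, Danskin's theorem shows that $Q_\lambda:=(U_\lambda-U_0)/\lambda$ has gradient

$$
\nabla Q_\lambda(x)=\nabla_xF(x,y_\lambda)+\frac{\nabla_xG(x,y_\lambda)-\nabla_xG(x,y_0)}{\lambda}. \tag{2}
$$

This need not be close to a subgradient of $Q$, but its average over a small ball is close to the corresponding average for $Q$.

To estimate the hypergradient at $p$, draw $x$ uniformly from $p+\rho\mathbb B$. Compute $y_0(x)$ and $y_\lambda(x)$ to distance $\eta$, evaluate (2), and shorten the result if its norm exceeds a threshold $\Lambda$. All gradients are replaced by mini-batch averages. The inner solver is either FW, or projected gradient descent with each projection reconstructed from the LMO by a cutting-plane method.

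### B. Outer Updates

> **Algorithm 1: Bi-level optimization with two LMOs**
>
> **Input:** $x_1\in\mathcal X$, integers $K,M$, and $\beta\in(0,1]$.
>
> For $e=1,\dots,K$:
>
> 1. For $t=1,\dots,M$:
>    - Obtain $s_t$ by $M$ FW steps for projecting $x_e-M^{-1/2}\sum_{i<t}g_i$ onto $\mathcal X$.
>    - In the convex case set $p_t=s_t$. Otherwise draw $\xi_t$ uniformly from $[0,1]$ and set $p_t=x_e+\frac\beta M\big[\sum_{i<t}(s_i-x_e)+\xi_t(s_t-x_e)\big]$.
>    - Let $g_t$ be the hypergradient estimate at $p_t$.
> 2. Set $x_{e+1}=x_e+\frac\beta M\sum_t(s_t-x_e)$.
>
> **Output:** $x_{K+1}$ in the convex case, and a uniformly chosen point among $x_1,\dots,x_K$ otherwise.

## IV. Convergence Analysis

**Convergence criteria.** In the convex case, $Q$ is assumed convex on $\mathcal X+\frac12\mathbb B$. An *$\epsilon$-solution* is then a point $x\in\mathcal X$ with $Q(x)-\min_{\mathcal X}Q\le\epsilon$. In the non-convex case, it is a point $x\in\mathcal X$ whose Goldstein FW gap [22] satisfies

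$$
\mathcal G_\epsilon(x):=\min_{g\in\partial_\epsilon Q(x)}\ \max_{s\in\mathcal X}\ \langle g,x-s\rangle\le\epsilon .
$$

Here $\partial_\epsilon Q(x)$ is the convex hull of the Clarke subgradients at points within distance $\epsilon$ of $x$.

**Assumption 1.**

1. $\mathcal X$ and $\mathcal Y$ are nonempty, convex and compact, and lie within distance $D\ge1$ of the origin.
2. $F$ and $G$ have $\ell$-Lipschitz gradients on $\mathbb R^{m+n}$, with $\|\nabla F\|\le\ell$ and $\|\nabla G(0,0)\|\le\ell$.
3. $G(x,\cdot)$ is $\mu$-strongly convex for every $x$.
4. The stochastic gradients are unbiased and have variance at most $\nu^2$.

No constraint qualification or strict complementarity is needed. Constants in upper bounds may depend on $\ell,\mu,D,\nu$. Set $\Lambda=\ell+\ell^2/\mu$, and let $\bar Q(p)$ be the average of $Q$ over $p+\rho\mathbb B$.

**Lemma 1.** *The function $Q$ is $\Lambda$-Lipschitz. For $\rho,\zeta\in(0,\frac12]$, there are $\lambda=\Theta(\rho\zeta/\sqrt m)$ and $\eta=\Theta(\lambda\zeta)$ such that the estimate $g$ at any $p\in\mathcal X$ satisfies*

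$$\|g\|\le\Lambda,\qquad \|\mathbb Eg-\nabla\bar Q(p)\|\le\zeta .$$

*It uses $\mathrm{poly}(1/\eta)$ gradient samples and $O(\min\{\eta^{-2},\,n\log^2(n/\eta)\})$ inner LMO calls. The LMO calls may be replaced by $O(\log(1/\eta))$ projections.*

**Theorem 1 (Upper bound).** *Let $\epsilon\le\frac12$. Put $N=\epsilon^{-2}$ in the convex case and $N=\epsilon^{-4}$ in the non-convex case. Under Assumption 1, Algorithm 1 with suitable parameters returns an $\epsilon$-solution with probability at least $3/4$ using*

$$O\big(N\min\{n\log^2(mn/\epsilon),\ m\epsilon^{-6}\}\big)$$

*inner LMO calls, $O(N\epsilon^{-2})$ outer LMO calls and $\mathrm{poly}(m/\epsilon)$ gradient samples. The inner LMO calls may be replaced by $O(N\log(m/\epsilon))$ projections.*

Both statements are proved in Appendix A. The first term of the minimum comes from solving every inner problem from scratch to high precision. The next section shows that this cannot be substantially improved.

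## V. Lower Bound Analysis

Call $q:\mathbb R^k\to\mathbb R$ a *$\gamma$-chain* if it is 1-Lipschitz, $q(0)=0$, and for every $j\in\{1,\dots,k\}$,

$$
\|t_{\ge j}\|_\infty\le\gamma\quad\Longrightarrow\quad q(t)=q(P_jt). \tag{3}
$$

This is a form of the robust zero-chain property of [17]. Fix such a function, let $m$ exceed a sufficiently large absolute constant, and assume

$$
k\le m/2,\qquad \gamma\ge600\sqrt{(\ln m)/m}. \tag{4}
$$

Put $L=\lfloor m/(100\ln m)\rfloor$ and $\tau=10/\sqrt L$, so that $4\tau\le\gamma$. Write $y=(u,r,z,w)\in\mathbb R^m\times\mathbb R\times\mathbb R\times\mathbb R^L$ and take

$$
\mathcal X=\tfrac12\mathbb B,\qquad F(x,y)=100\,r,\qquad G(x,y)=\tfrac12\|y-(2x,0,0,0)\|^2. \tag{5}
$$

All the difficulty will be in $\mathcal Y$.

### A. The Hard Set

A query has correlation about $m^{-1/2}$ with a direction it has not discovered. Such a direction moves the inner solution by about $m^{-1/2}$, and a simplex with $L$ unknown vertices can conceal a displacement of this size. We use one simplex, called a *lock*, for each link of the chain.

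Three requirements shape the construction. All $k$ locks must share the same $L$ coordinates. They must leave $Q$ unchanged. Finally, no query may skip ahead, including the query that simply minimizes $r$.

Let $V=(v_1,\dots,v_k)\in\mathbb R^{m\times k}$ have orthonormal columns, and let $\sigma_1,\dots,\sigma_k\in\{\pm1\}^L$. Put $\varphi=q/100$. For $c\in\mathbb B$, write $t=V^\top c$ and $\hat t_j=(|t_j|-\tau)_+$, with the convention $|t_0|=\infty$. For $|r|\le1$, define

$$
\begin{aligned}
\omega_j(t)&=\min\Big\{\big[|t_{j-1}|/\tau-3\big]_0^1,\ \big[3-\|t_{\ge j}\|_\infty/\tau\big]_0^1\Big\},\\
\chi(c)&=\frac1{2L}\sum_{j=1}^k\omega_j(t)\sigma_j,\\
Z(c,r)&=\sqrt{100+\|c\|^2-r^2-\|\chi(c)\|^2},\\
\Pi(t,r)&=\max_{0\le j\le k:\ |t_j|>\tau}\Big\{5\big(r-\varphi(P_jt)\big)^2-\tfrac12\|\hat t_{>j}\|^2\Big\}.
\end{aligned}
$$

The set $\mathcal Y$ is the convex hull of four families of points, called *atoms*. In the last three, $c$ ranges over $\mathbb B$.

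1. **Lid:** $(u,r,11,w)$ with $\|u\|\le2$, $|r|\le1$ and $\|w\|_1\le1$.
2. **Cover:** $(c,r,z,w)$ with $|r|\le1$, $\|w\|_1\le1$ and
$$\sqrt{100+\|c\|^2-r^2+2/L+\Pi(t,r)}\le z\le11 .$$
3. **Lock:** $(c,r,Z(c,r),\omega_j(t)\sigma_{j,l}e_l)$ for $1\le j\le k$ and $1\le l\le L$, where
$$|t_{j-1}|\ge3\tau,\qquad\|t_{\ge j}\|_\infty\le2\tau,\qquad|r-\varphi(P_{j-1}t)|\le\omega_j(t)\tau/50 .$$
4. **Exact:** $y(c):=(c,\varphi(t),Z(c,\varphi(t)),\chi(c))$.

The function $\Pi$ is lower semicontinuous, so every family is compact. The set $\mathcal Y$ lies within distance 12 of the origin.

**Lemma 2.** *For every $x\in\mathbb B$ we have $y^\star(x)=y(x)$. Hence $Q(x)=q(V^\top x)$.*

The proof is in Appendix B. Thus the first three families never affect the inner solution. Their role is to intercept queries.

### B. The Oracle

Consider a query $\theta=(\theta_u,\theta_r,\theta_z,\theta_w)$. Every atom outside the lid has $\|u\|\le1$, $|r|\le1$, $\|w\|_1\le1$ and $9\le z\le11$. Therefore, if $\theta_z\ge-\|\theta_u\|/2$, the lid contains a maximizer. The oracle returns the lexicographically first maximizer on the lid, which depends only on $\theta$.

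Otherwise, rescale so that $\theta_z=-1$ and $\|\theta_u\|<2$, and apply the following rule.

- Order the indices $l$ by decreasing $|\theta_{w,l}|$, breaking ties by index. For each $j$, let $l_j$ be the first index that maximizes $\sigma_{j,l}\theta_{w,l}$.
- Discard the atoms of lock $j$ with $l\ne l_j$. This does not change the maximum.
- Take the first family, in the order listed above, that contains a maximizer. Return its lexicographically first maximizer.

This is an exact LMO and a fixed function of the query.

For $0\le i<k$, the *$i$-atoms* are the lid atoms, the cover and lock atoms with $\|t_{>i}\|_\infty\le\tau$, and the exact atoms with $\|t_{>i}\|_\infty\le\tau$ and $|t_i|\le3\tau$.

**Lemma 3.** *Let $0\le i<k$, $\theta_z=-1$ and $\|\theta_u\|<2$. Suppose that $|\langle\theta_u,v_j\rangle|\le\tau/12$ for all $j>i$, and that $\sigma_{i+1,l}\theta_{w,l}\ge0$ for some $l$. Then the oracle returns an $i$-atom.*

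The proof is in Appendix C. Informally, an algorithm that knows $v_1,\dots,v_i$ cannot see $v_{i+1}$ until it has learned all $L$ signs of $\sigma_{i+1}$.

### C. Main Results

**Theorem 2 (Lifting).** *Let $q$ be a $\gamma$-chain satisfying (4). Draw $V$ and the signs independently and uniformly. Then problem (5) has $Q(x)=q(V^\top x)$ on $\mathbb B$. For every randomized algorithm making at most $kL/8$ inner LMO calls, its output $\hat x\in\mathcal X$ satisfies $|\langle v_k,\hat x\rangle|\le\gamma$ with probability at least $2/3$.*

The proof is in Appendix D. Applying the theorem to three chains gives the next result, proved in Appendix E.

**Theorem 3 (Lower bounds).** *Let $d=\min\{m,n\}$, and consider Assumption 1 with $\ell=100$, $\mu=1$, $D=20$ and $\nu=0$. There are absolute constants $C,\epsilon_0>0$ such that an algorithm returning an $\epsilon$-solution with probability at least $1/2$ needs the following numbers of inner LMO calls in the worst case.*

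1. *(Convex) $\Omega(d\epsilon^{-2}/\log d)$, if $\epsilon\le\epsilon_0$ and $d/\log d\ge C\epsilon^{-6}$.*
2. *(Non-convex) $\Omega(d\epsilon^{-4}/\log d)$, if $\epsilon\le\epsilon_0$ and $d/\log d\ge C\epsilon^{-12}$.*
3. *(Linear) $\Omega(d/\log d)$, if $\epsilon=1/4$ and $d\ge C$, even when $Q$ is linear on $\mathcal X+\frac12\mathbb B$.*

When $n=O(m)$, statements 1 and 2 match Theorem 1 in both dimension and accuracy, up to logarithms. For arbitrary $m,n$ and fixed small $\epsilon$, the complexity is $\tilde\Theta(\min\{m,n\})$. The bounds cover single-loop methods, momentum tracking, fully corrective FW and differentiation through an unrolled solver.

Separation oracles are the other common basis for projection-free methods [23]. They face the same barrier.

**Corollary 1.** *The lower bounds of Theorem 3 also hold in each of the following models.*

1. *The inner set contains a unit ball and is accessed through a separation oracle. In this model $O(Nn\log^2(mn/\epsilon))$ calls suffice.*
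2. *The inner problem is unconstrained. Its objective is the quadratic in (5) plus a convex 12-Lipschitz function of $y$, accessed through values and subgradients.*

The proof is in Appendix F.

## VI. Conclusion

An outer constraint can be handled by linear minimization at a dimension-free cost, while an inner constraint cannot. When the two variables have comparable large dimension $d$, removing inner projections multiplies the oracle count by $\tilde\Theta(d)$, for convex and non-convex objectives alike.

The lower bounds concern sets known only through their oracles, so they do not exclude faster methods for a particular set such as the nuclear norm ball. The optimal power of $\epsilon$ remains open when $n\gg m$, and when $d$ is below the thresholds of Theorem 3.

## Appendix A. Proofs of Lemma 1 and Theorem 1

We use four standard facts.

- **(F1)** On an $O(1)$-smooth convex function over a set of diameter $O(1)$, $J$ FW steps with gradient errors at most $\delta$ give suboptimality $O(1/J+\delta)$ [2], [24].
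- **(F2)** An $O(1)$-Lipschitz convex function on a ball of radius $O(1)$ in $\mathbb R^n$ can be minimized to accuracy $\delta$ with $O(n\log(n/\delta))$ values and subgradients. The same number of separation calls suffices over a convex subset containing a unit ball [25].
- **(F3)** The average of a continuous function $\psi$ over $p+\rho\mathbb B$ has gradient $\frac m\rho\mathbb E[\psi(p+\rho\xi)\xi]$, where $\xi$ is uniform on the unit sphere [9]. Since $\mathbb E|\langle\xi,a\rangle|\le m^{-1/2}$ for unit $a$, this gradient has norm at most $\sqrt m\sup|\psi|/\rho$.
- **(F4)** If $s_t^\circ=\mathrm{Proj}_{\mathcal X}(x-\alpha\sum_{i<t}g_i)$, then $\sum_t\langle g_t,s_t^\circ-s\rangle\le\|s-x\|^2/(2\alpha)+\alpha\sum_t\|g_t\|^2$ for all $s\in\mathcal X$ [26].

### 1) Proof of Lemma 1

Take $\lambda\le\min\{1,\mu/(2\ell)\}$, so that $G+\lambda F$ is $\mu/2$-strongly convex in $y$. Adding the optimality conditions for $y_0$ and $y_\lambda$ gives $\|y_\lambda-y_0\|\le\lambda\ell/\mu$. By (2), $\|\nabla Q_\lambda\|\le\Lambda$. Moreover,

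$$
Q(x)\ge Q_\lambda(x)=\min_{y\in\mathcal Y}\Big\{F(x,y)+\frac{G(x,y)-U_0(x)}\lambda\Big\}
\ge Q(x)+\min_{a\ge0}\Big\{-\ell a+\frac{\mu a^2}{2\lambda}\Big\}.
$$

Thus $|Q-Q_\lambda|\le\lambda\ell^2/(2\mu)$. Letting $\lambda\to0$ shows that $Q$ is $\Lambda$-Lipschitz.

By (F3), the ball average of $\nabla Q_\lambda$ differs from $\nabla\bar Q$ by $O(\lambda\sqrt m/\rho)$. Errors of size $\eta$ in the inner solutions and gradients change (2) by $O(\eta/\lambda)$. Shortening the estimate cannot increase its distance from $\nabla Q_\lambda$. The stated parameters, with small enough constants, make these errors total at most $\zeta/2$.

It remains to find the inner solutions. Suppose that all gradient errors are at most a small constant times $\eta^2$. By (F1) and strong convexity, FW needs $O(\eta^{-2})$ steps.

Alternatively, the projected gradient map with a suitable constant step size is a contraction on $\mathbb R^n$. It needs $O(\log(1/\eta))$ steps and tolerates projection errors of a small constant times $\eta$. To project a point $a$, minimize

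$$\psi(\theta)=\tfrac12\|\theta\|^2+\max_{y\in\mathcal Y}\langle\theta,y-a\rangle .$$

This function is 1-strongly convex, and its minimizer is $a-\mathrm{Proj}_{\mathcal Y}(a)$. One LMO call gives its value and a subgradient. All relevant points have norm $O(1)$, so (F2) gives the projection in $O(n\log(n/\eta))$ calls.

Either solver evaluates $O(\eta^{-2})$ gradients. By Chebyshev's inequality, batches of size $\mathrm{poly}(1/\eta)$ make all of them accurate enough, except with probability $\zeta/(4\Lambda)$. The call budgets are fixed in advance, and the failure event adds at most $\zeta/2$ to the bias. ∎

### 2) Proof of Theorem 1

Let $\rho$ and $\zeta$ be small constant multiples of $\epsilon$, and let $M$ be a large constant multiple of $\epsilon^{-2}$. Then $\eta=\Theta(\epsilon^3/\sqrt m)$. By (F1), $s_t$ is within $O(M^{-1/2})$ of the exact projection. Hence (F4) gives

$$
\frac1M\sum_t\langle g_t,s_t-s\rangle\le O(M^{-1/2})\qquad\text{for all }s\in\mathcal X. \tag{6}
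$$

*Convex case.* Take $K=\beta=1$. The function $\bar Q$ is convex on $\mathcal X$, and $|\bar Q-Q|\le\Lambda\rho$. Jensen's inequality, (6) and Lemma 1 yield

$$\mathbb EQ(x_2)-\min_{\mathcal X}Q\le O(M^{-1/2}+\zeta+\rho)\le\epsilon/4 .$$

*Non-convex case.* Take $\beta=\epsilon/(4D)$. Then $\|p_t-x_e\|\le\epsilon/2$, so $\bar g:=\frac1M\sum_t\nabla\bar Q(p_t)$ belongs to $\partial_\epsilon Q(x_e)$. Orthogonality of martingale differences gives $\mathbb E\|\bar g-\frac1M\sum_tg_t\|\le\zeta+\Lambda M^{-1/2}$.

The points $p_t$ are uniform on consecutive segments joining $x_e$ to $x_{e+1}$. Using (6),

$$
\mathbb E[\bar Q(x_{e+1})-\bar Q(x_e)]
=\frac\beta M\sum_t\mathbb E\langle\nabla\bar Q(p_t),s_t-x_e\rangle
\le\beta\big(-\mathbb E\mathcal G_\epsilon(x_e)+O(M^{-1/2}+\zeta)\big).
$$

Summing over $e$ bounds the expected output gap by $2\Lambda D/(\beta K)+O(M^{-1/2}+\zeta)$. This is at most $\epsilon/4$ for a suitable $K=O(\epsilon^{-2})$.

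In both cases $KM=O(N)$. Markov's inequality and Lemma 1 finish the proof. ∎

## Appendix B. Proof of Lemma 2

### 1) Preliminary estimates

Clip the coordinates of $t$ after the $j$th to $[-\tau,\tau]$ and apply (3) at index $j+1$. This gives, for $0\le j\le k$,

$$
|\varphi(t)-\varphi(P_jt)|\le(\|\hat t_{>j}\|+\tau)/100 , \tag{7}
$$

where the case $j=k$ is trivial.

If $\omega_j>0$, then $|t_{j-1}|>3\tau>\|t_{\ge j}\|_\infty$. So at most one $\omega_j$ is nonzero at any point. Each $\omega_j$ is $1/\tau$-Lipschitz, and is unaffected by moving a coordinate within $[-2\tau,2\tau]$. Consequently,

$$
\|\chi(c)\|_\infty\le\frac1{2L},\qquad
\|\chi(x)-\chi(c)\|_\infty\le\frac{\|x-c\|}{10\sqrt L},\qquad
9.9\le Z\le10.1 . \tag{8}
$$

Suppose that $|t_{j-1}|\ge3\tau$ and $\|t_{\ge j}\|_\infty\le2\tau$, and write $\omega=\omega_j(t)$. Then

$$
\chi(c)=\frac{\omega\sigma_j}{2L},\qquad|\varphi(t)-\varphi(P_{j-1}t)|\le\frac{\omega\tau}{50}. \tag{9}
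$$

For $\omega=1$, the inequality follows from (3) at index $j$. For $\omega<1$, we have $j\ge2$ and $|t_{j-1}|<4\tau$, so its left side vanishes by (3) at index $j-1$.

### 2) The optimality condition

Define the symmetric form

$$J(y,y')=\langle u,u'\rangle-rr'-zz'-\langle w,w'\rangle .$$

Since $J(y(x),y(x))=-100$,

$$\big\langle(2x,0,0,0)-y(x),\ y-y(x)\big\rangle=J(y(x),y)+100=:\Delta .$$

It therefore suffices to prove $\Delta\le0$ for every atom $y$. For a lid atom, $\Delta\le2+0.01-11(9.9)+0.5+100<0$.

For any other atom $y=(c,r,z,w)$, put

$$\delta=\|x-c\|,\qquad a=|r-\varphi(t)|,\qquad\bar y=(c,r,Z(c,r),\chi(c)).$$

The $r$-parts of $y(x)$ and $\bar y$ differ by at most $a+\delta/100$. Their $w$-parts differ by at most $\delta/10$. Comparing squares, their $z$-parts differ by at most $(2.12\delta+2a)/19.8$. So their last three blocks are at distance at most $0.22\delta+1.11a$, and the square of this quantity is at most $\delta^2/2+2a^2$.

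Since also $J(\bar y,\bar y)=-100$,

$$J(y(x),\bar y)+100=-\tfrac12J\big(y(x)-\bar y,\,y(x)-\bar y\big)\le-\delta^2/4+a^2 .$$

Writing $z_x$ for the $z$-part of $y(x)$, we obtain

$$
\Delta\le-\delta^2/4+a^2-z_x\big(z-Z(c,r)\big)-\langle\chi(x),w-\chi(c)\rangle . \tag{10}
$$

*Exact atoms.* Only the first term of (10) remains.

*Lock atoms.* By (9), $a\le\omega\tau/25$, so $a^2\le0.16\,\omega^2/L$. Also $\langle\chi(c),w-\chi(c)\rangle=\omega^2/(4L)$. Since $\|w-\chi(c)\|_1\le3\omega/2$, (8) gives

$$|\langle\chi(x)-\chi(c),w-\chi(c)\rangle|\le\frac{0.15\,\omega\delta}{\sqrt L}\le\frac{\delta^2}4+\frac{0.0225\,\omega^2}L .$$

Thus $\Delta\le(0.16+0.0225-0.25)\,\omega^2/L\le0$.

*Cover atoms.* Let $j\ge0$ be the last index with $|t_j|>\tau$. Then $\hat t_{>j}=0$, so $\Pi\ge5(r-\varphi(P_jt))^2$. By (7), $a^2\le0.4\,\Pi+0.02/L$.

It is enough to consider the smallest allowed $z$. This is less than $10.5$, because $\Pi\le5(1.01)^2$. Hence

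$$z_x\big(z-Z(c,r)\big)\ge\frac{9.9}{20.6}\Big(\frac2L+\Pi\Big)\ge\frac{0.8}L+0.4\,\Pi .$$

The last term of (10) is at most $0.75/L$, so $\Delta<0$. ∎

## Appendix C. Proof of Lemma 3

Let the oracle return $y=(c,r,z,w)$ from a family other than the lid. Clip the components of $c$ along $v_{i+1},\dots,v_k$ to $[-\tau,\tau]$. Call the result $c'$, and put $t'=V^\top c'$. With $a=\|\hat t_{>i}\|^2$ and $b=\|\hat t_{>i}\|_1$,

$$
\|c'\|^2=\|c\|^2-a-2\tau b,\qquad|\langle\theta_u,c-c'\rangle|\le\tau b/12 .
$$

Suppose there is an atom $(c',r,z',w)$ with

$$z'^2\le z^2-2\tau b. \tag{11}$$

Then $z-z'\ge\tau b/11$, so this atom is strictly better than $y$ unless $b=0$. Exhibiting such an atom therefore proves $\|t_{>i}\|_\infty\le\tau$.

The indices in the maximum defining $\Pi(t',r)$ are exactly those for $\Pi(t,r)$ that are at most $i$. Each corresponding term increases by $a/2$. Thus the lowest cover atom $(c',r,z',w)$ satisfies

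$$
z'^2\le100+\|c\|^2-r^2+2/L+\Pi(t,r)-a/2-2\tau b. \tag{12}
$$

*Case 1: $y$ is a cover atom.* Then (12) implies (11).

*Case 2: $y$ is a lock or exact atom with $\|t_{>i}\|_\infty>2\tau$.* We have $|r-\varphi(t)|\le\tau/25$. By (7), for every $j$,

$$5\big(r-\varphi(P_jt)\big)^2\le10^{-3}\big(\|\hat t_{>j}\|^2+25\tau^2\big).$$

Hence $\Pi(t,r)\le2.5/L$. Also $a>\tau^2=100/L$ and $z^2\ge100+\|c\|^2-r^2-1/(4L)$. So (12) implies (11). Since $b>0$, this case is impossible.

*Case 3: $y$ is an exact atom with $\|t_{>i}\|_\infty\le2\tau$ and $|t_i|\ge3\tau$.* By (9), lock $i+1$ contains atoms with the same $c,r,z$. The numbers $\sigma_{i+1,l}\theta_{w,l}$ have a nonnegative maximum, which is therefore at least half their mean. So the lock atom with $l=l_{i+1}$ is at least as good as $y$. The oracle prefers lock atoms to exact atoms, and this case is impossible too.

*Case 4: $\|t_{>i}\|_\infty\le2\tau$, and $y$ is a lock atom or an exact atom with $|t_i|<3\tau$.* Clipping changes no $\omega_j$. A lock atom here has index $j\le i+1$, so $P_{j-1}t'=P_{j-1}t$. An exact atom has $\varphi(t)=\varphi(P_it)=\varphi(t')$ by (3). In both situations $(c',r,Z(c',r),w)$ is an atom, and it satisfies (11).

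Only Cases 1 and 4 occur, and in both $y$ is an $i$-atom. ∎

## Appendix D. Proof of Theorem 2

Fix the algorithm's random seed and put $T=\lfloor kL/8\rfloor$. We may assume that, whatever answers it receives, it makes at most $T$ queries and returns a point of $\mathcal X$. We run it against a simulated oracle and then compare with the true run.

### 1) The simulation

For $0\le i<k$, form the atoms with $t$ replaced everywhere by $P_it$, and delete the exact atoms with $|t_i|>3\tau$. Call this collection $\mathcal A_i$. It has two properties.

**(a)** The result of applying the selection rule of Section V-B to $\mathcal A_i$ depends only on the query, $v_1,\dots,v_i$, $\sigma_1,\dots,\sigma_i$, the index $l_{i+1}$ and the sign $\sigma_{i+1,l_{i+1}}$. Indeed, locks beyond $i+1$ are absent, the retained exact atoms have $\omega_{i+1}=0$, and $\|\chi\|$ does not depend on the signs.

**(b)** The lid, together with the members of $\mathcal A_i$ whose true coordinates satisfy $\|t_{>i}\|_\infty\le\tau$, consists of exactly the $i$-atoms, family by family. At such points, replacing $t$ by $P_it$ preserves $\Pi$, every $\omega_j$ and the lock conditions. By (3), it also preserves $\varphi(t)$ when $|t_i|\le3\tau$.

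The simulator starts in stage $i=0$. A query with $\theta_z\ge-\|\theta_u\|/2$ receives its lid answer. For any other query, the simulator inspects the signs $\sigma_{i+1,l}$ in the oracle's order. It *stops* at the first $l$ with $\sigma_{i+1,l}\theta_{w,l}\ge0$.

If the scan stops, that index is $l_{i+1}$, and the simulator returns the selected member of $\mathcal A_i$. If it does not stop, all of $\sigma_{i+1}$ has been inspected. The simulator then increases $i$ and repeats the scan for the same query. It aborts on reaching stage $k$.

### 2) Aborting is unlikely

By (a), the simulated run depends on the signs only through those already inspected. Each first inspection of a sign therefore causes a stop with conditional probability at least $1/2$.

There are at most $T$ stops, so the expected number of distinct signs inspected is at most $2T$. An abort requires all $kL$ signs to be inspected. By Markov's inequality, its probability is at most $1/4$.

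### 3) Undiscovered directions remain nearly orthogonal

Fix $j$, and condition on all signs and on $v_1,\dots,v_{j-1}$. This determines the run until stage $j$ is reached. Collect the $u$-parts of the queries and answers in that portion of the run, and the output if it occurs there. This gives at most $2T+1$ vectors.

The vector $v_j$ is conditionally uniform on the unit sphere of a subspace of dimension at least $m/2$. For each collected vector $a$, the spherical cap bound gives

$$
\Pr\Big(|\langle a,v_j\rangle|>\frac{\tau}{24}\|a\|\Big)\le2\exp\Big(-\frac{m\tau^2}{4\cdot24^2}\Big)\le2m^{-4}.
$$

Since $k(2T+1)\le m^3/2$, with probability at least $1-1/m$ none of these events occurs for any $j$.

### 4) The two runs agree

Suppose that there is no abort and that none of the events above occurs. Consider a query answered from $\mathcal A_i$, normalized so that $\theta_z=-1$.

Since $\|\theta_u\|<2$ and the scan stopped, Lemma 3 shows that the true answer is an $i$-atom. By (b), the simulated answer is also an $i$-atom. Each answer is therefore a candidate in the other selection. Both selections rank candidates in the same way, so the answers coincide.

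By induction, the true and simulated runs are identical. The output is produced before stage $k$, so $|\langle v_k,\hat x\rangle|\le\tau\le\gamma$. This happens with probability at least $3/4-1/m\ge2/3$. Averaging over the seed completes the proof. ∎

## Appendix E. Proof of Theorem 3

Apply Theorem 2 with outer dimension $\lfloor d/2\rfloor$. Its inner dimension is then at most $d$. Pad both sets with zero coordinates, and let $G$ ignore the extra coordinates of $x$. Assumption 1 holds with the stated constants, and $L=\Theta(d/\log d)$.

It suffices in each case to give a chain for which no point with $|t_k|\le\gamma$ is an $\epsilon$-solution. Averaging over $V$ and the signs then gives a fixed instance on which the algorithm fails with probability at least $2/3$.

### 1) Proof of statements 1 and 3 (convex and linear cases)

We use the classical max-affine function of Nemirovski. Take

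$$k=\lfloor\epsilon^{-2}/17\rfloor,\qquad\gamma=k^{-3/2}/8,\qquad q(t)=\max_j\{t_j-2\gamma(j-1)\}.$$

If $\|t_{\ge j}\|_\infty\le\gamma$, term $j$ is at least every later term. So $q$ is a convex $\gamma$-chain. Condition (4) follows from $d/\log d\ge C\epsilon^{-6}$.

If $|t_k|\le\gamma$, then $q(t)\ge-2\gamma k=-1/(4\sqrt k)$. The feasible point with all coordinates equal to $-1/(2\sqrt k)$ has value $-1/(2\sqrt k)$. The suboptimality thus exceeds $\epsilon$.

For statement 3, take $k=1$, $q(t)=t_1$ and $\gamma=1/5$. The suboptimality is then at least $3/10$.

### 2) Proof of statement 2 (non-convex case)

We interleave a chain in the style of [17] with max-affine blocks. Related lower bounds appear in [20], [21]. We give a full construction because we need both property (3) and a FW gap bound on a fixed ball.

Let $h=100\epsilon\le10^{-3}$. Divide the coordinates into $B=\lfloor(24h)^{-2}\rfloor$ consecutive blocks. Each block has $\lfloor h^{-2}\rfloor$ *light* coordinates followed by one *heavy* coordinate. Thus $k=\Theta(\epsilon^{-4})$. Put $\gamma=h^2/k$, so that (4) follows from $d/\log d\ge C\epsilon^{-12}$.

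Write the heavy coordinate of block $b$ as $ha_b$, and set $a_0=\infty$. Define

$$
\Gamma_b=[a_{b-1}-2]_0^1,\qquad\Phi_b=\Big[\max_{b'\ge b}a_{b'}-1\Big]_0^1,
$$

$$
A(t)=h^2\sum_{b=1}^B\Big\{(-1-a_b)_+-\Gamma_b[a_b+1]_0^6\Big\},\qquad
W(t)=\big\|(-t_{\rm light}-h/2)_+\big\| .
$$

For an index $j$ in block $b$, let

$$
C_j(t)=-2\gamma j-2h\Phi_b+
\begin{cases}\min\{-t_j,h\}+h^2\Gamma_b[a_b+1]_0^2,&j\text{ light},\\0,&j\text{ heavy}.\end{cases}
$$

Put $\tilde q=A+W+\max_jC_j$ and $q=(\tilde q-\tilde q(0))/6$. The three summands of $\tilde q$ have Lipschitz constants at most $7h\sqrt B\le1$, $1$ and $4$. Hence $q$ is 1-Lipschitz.

**Chain property.** Suppose $\|t_{\ge j}\|_\infty\le\gamma$, with $j$ in block $b$. Then $\Phi_{b'}=0$ for $b'\ge b$, and $\Gamma_{b'}=0$ for $b'>b$. The offsets $-2\gamma l$ give $C_l\le C_j$ for all $l>j$. Neither $W$ nor any $\Phi_{b'}$ depends on $t_{\ge j}$ in this region.

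The only coordinate after $j$ that can enter $A+\max_{l\le j}C_l$ is thus the heavy coordinate of block $b$. It can do so only when $j$ is light and $\Gamma_b>0$. In that event $\Phi_{b'}=1$ for all $b'<b$, so every piece from an earlier block is at most

$$-h+2h^2<-3h^2\le C_j .$$

The maximum is therefore attained among the light pieces of block $b$. Their common term $h^2\Gamma_b(a_b+1)$ cancels the dependence of $A$ on $a_b$. This proves (3).

**The gap.** Let $\|t\|\le1/2$ and $|t_k|\le\gamma$. At almost every $t'$ within distance $h/50=2\epsilon$ of $t$, the gradient of $\tilde q$ is

$$g=\nabla(A+C_j)(t')+\nabla W(t')$$

for a maximizing index $j$. Both $W$ and $A+C_j$ are nonincreasing in every coordinate, because $[a+1]_0^6-[a+1]_0^2=[a-1]_0^4$. In particular, $g\le0$.

Since $C_j(t')\ge C_k(t')=-2h^2$, a light maximizing index has $t'_j\le4h^2$, and hence $t_j\le h/40$.

Let $s^0$ vanish on the light coordinates and equal $[t_l]_0^{6h}$ on each heavy coordinate $l$. Then $\|s^0\|\le1/4$, and

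$$\langle g,t-s^0\rangle\ge-h/40. \tag{13}$$

Indeed, a heavy coordinate has either $t_l-s^0_l\le0$, or $t_l>6h$ and $g_l=0$. The gradient of $W$ is supported on coordinates with $t_l<0$. So the only negative contribution comes from a light maximizing index.

Next we find $s^1\ge0$, depending only on $t$, such that

$$\|s^1\|\le1/4,\qquad-\langle g,s^1\rangle\ge h/8. \tag{14}$$

*Suppose $W(t)\ge h/4$.* Let $s^1$ be $(-t_{\rm light}-h/2)_+$, rescaled to norm $1/4$. Before rescaling, this vector changes by at most $h/50$ between $t$ and $t'$. Thus $-\langle\nabla W(t'),s^1\rangle\ge1/8$, which gives (14).

*Suppose $W(t)<h/4$.* Every light coordinate of $t'$ then exceeds $-h$. Let $b$ be the first block with $a_b<4$ at $t$; one exists because $|t_k|\le\gamma$. At $t'$ we have $\Gamma_b=1$ and $a_b<5$.

Let $s^1$ equal $1/8$ on the heavy coordinate of block $b$, $h/8$ on its light coordinates, and zero elsewhere. If $j$ is light in block $b$, then $g_j\le-1$. Otherwise, the entry of $g$ at the heavy coordinate of block $b$ is at most $-h$. Either alternative gives (14).

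By (13) and (14), $\langle g,t-s^0-s^1\rangle\ge h/10$. Clarke subdifferentials are unchanged by omitting a null set of gradients, so this inequality holds for all $g\in\partial_\epsilon\tilde q(t)$. The point $V(s^0+s^1)$ belongs to $\mathcal X$. Therefore every $x\in\mathcal X$ with $|\langle v_k,x\rangle|\le\gamma$ has

$$\mathcal G_\epsilon(x)\ge h/60>\epsilon .\qquad∎$$

## Appendix F. Proof of Corollary 1

For statement 1, use the form $J$ of Appendix B to define

$$\mathcal Y'=\{y:\ \|y\|\le20,\ \ J(y,y')\le-100\text{ for all }y'\in\mathcal Y\}.$$

Appendix B shows that $y(x)\in\mathcal Y'$ for every $x\in\mathbb B$. Since $y(x)\in\mathcal Y$, every $y\in\mathcal Y'$ also satisfies the optimality condition $J(y(x),y)\le-100$. So $\mathcal Y'$ and $\mathcal Y$ give the same inner solutions on $\mathbb B$.

The set $\mathcal Y'$ contains the unit ball about $(0,0,15,0)$, since there $J(y,y')\le4-14\cdot9$. A separation query outside the ball of radius 20 is trivial. Any other query $y$ is answered by maximizing $J(y,\cdot)$ over $\mathcal Y$, which is one LMO call. The lower bounds follow. For the upper bound, compute the projections in Lemma 1 by the second part of (F2).

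For statement 2, add to $G$ the support function $y\mapsto\max_{y'\in\mathcal Y}\langle y,y'\rangle$. It is convex and 12-Lipschitz, and one LMO call gives its value and a subgradient. By Moreau's decomposition, the inner solution is $(2x,0,0,0)-y(x)$. Taking $F=-100r$ gives the same function $Q$. ∎
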